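\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Area--Perimeter Bound\\ for Covering Paths on a Connected Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, Smilowitz and Chopra bounded the cost of a covering path on a connected grid in terms of the area and perimeter of the grid. We give a short proof of their theorem, with smaller constants and with holes allowed, by placing stops at equal intervals along one Euler tour. A second choice of stops on the same kind of tour removes the factor $2$ from their bound for every connected grid, which they had done for convex grids.
\end{abstract}

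\section{Introduction}\label{sec:introduction}

In the covering path problem (CPP), a vehicle must stop within walking distance of every point of a region, and it pays both for travel and for stops. Motivated by school bus routing, Zeng, Chopra and Smilowitz \cite{ZCS} found near-optimal paths for large rectangles under the $l_1$ metric. Zeng, Smilowitz and Chopra \cite{ZSC} then considered regions made of unit squares. Their main theorem \cite[Theorem 2]{ZSC} bounds the optimal cost by a linear function of area and perimeter. This paper gives a simpler proof of that theorem.

We work in the model of \cite{ZSC}. All distances are $l_1$ distances.

\begin{definition}[Grid]
A grid $G\subset\mathbb{R}^2$ is a finite nonempty union of closed unit squares with integer corners. Its area is $A$. Its perimeter $P$ is the length of its whole boundary $\partial G$, including the boundaries of holes. We call $G$ connected if it is connected as a point set, so contact at a corner counts.
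\end{definition}

\begin{definition}[Covering Path]
Fix a radius $k>0$ and weights $\alpha,\beta>0$. A covering path of $G$ is a sequence of distinct stops $S_1,\dots,S_T\in G$ such that every point of $G$ is within distance $k$ of a stop. Its length is $L=\sum_{i<T}\|S_{i+1}-S_i\|_1$ and its cost is $\alpha L+\beta T$.
\end{definition}

The proof in \cite{ZSC} chooses the stops first. It tiles the plane by hexagons, replaces each relevant center that lies outside $G$ by up to four boundary points, and counts the stops through an estimate, adapted from \cite{CJ}, for the area of a neighborhood of $\partial G$. It then builds a spanning tree on the stops and doubles it. We choose the route first, and stop at equal intervals along it. The stops then lie in $G$ automatically, they come in order, and their number is read off from the length of the route. The tiling, the replacement step, the neighborhood estimate and the spanning tree are no longer needed.

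Our route is an Euler tour of parallel chords and a partly doubled boundary. This device is due to Arkin, Fekete and Mitchell \cite{AFM}, who applied it to an inward offset of the region in the milling problem. Fekete, Mitchell and Schmidt \cite{FMS} placed stops along such tours, including equally spaced stops, to approximate a weighted sum of length and stop count. What we add is that a tour of $G$ itself, with its chords positioned by a standard averaging argument, gives the bound of \cite{ZSC} for all $k$, $\alpha$ and $\beta$.

Section \ref{sec:lower} defines the constant $\sigma$ in the bound and recalls the corresponding lower bound. Section \ref{sec:upper} proves the main theorem and then, as a separate extension, removes its factor $2$.

\section{Cost Lower Bound for a Grid}\label{sec:lower}

Define
\begin{equation}\label{eqn:sigma}
\sigma=\min\Big\{\frac{\alpha}{w}+\frac{\beta}{2wh}\ :\ w,h>0,\ w+h=2k\Big\}.
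\end{equation}
The objective equals $\frac{1}{4k}\big(\frac{4\alpha k+\beta}{w}+\frac{\beta}{h}\big)$, so the minimum is attained when $h/w=\sqrt{\beta/(4\alpha k+\beta)}<1$. With $\gamma=1/w=(1+h/w)/(2k)$ it reads $\sigma=\alpha\gamma+\beta\gamma^2/(4k\gamma-2)$, which is the constant of \cite[Proposition 1]{ZSC}.

The next result is that proposition. We use it only to interpret the upper bounds, and include the area argument of \cite{ZCS} for completeness.

\begin{proposition}[\cite{ZCS,ZSC}]\label{prop:lower}
Every covering path of a grid of area $A$ costs at least $\sigma(A-2k^2)$.
\end{proposition}

\begin{proof}
A stop covers an $l_1$ ball of area $2k^2$. If two consecutive stops are at distance $d\le 2k$, both cover the ball of radius $k-d/2$ about their midpoint. The later stop therefore adds area at most $2k^2-2(k-d/2)^2=d(2k-d/2)$. This is at most $(\alpha d+\beta)/\sigma$, by \eqref{eqn:sigma} with $h=d/2$. If $d>2k$, the added area is at most $2k^2\le(2\alpha k+\beta)/\sigma\le(\alpha d+\beta)/\sigma$ as well. Summing along the path gives $A\le 2k^2+(\alpha L+\beta T)/\sigma$.
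\end{proof}

From now on $(w,h)$ denotes the minimizer in \eqref{eqn:sigma}. Thus $h<w<2k$, and
\begin{equation}\label{eqn:wh}
w+h=2k,\qquad 2\alpha+\frac{\beta}{h}=2\sigma w,\qquad \beta\le 2\sigma wh\le 2\sigma k^2 .
\end{equation}

\section{Cost Upper Bound for a Connected Grid}\label{sec:upper}

\begin{theorem}\label{thm:main}
Every connected grid of area $A$ and perimeter $P$, with or without holes, has a covering path of cost at most
\[2\sigma(A+4kP+k^2).\]
\end{theorem}

This is \cite[Theorem 2]{ZSC}, where the bound obtained is $2\sigma(A+16kP+32k^2)$. Connectedness is not written in the statement there, but it is used in the proof, which follows the perimeter as one cycle. It cannot be dropped. Two unit squares at distance $R>k$ have $A=2$ and $P=8$, while every covering path has length at least $R$.

The plan is to find a closed walk in $G$ that passes within $w/2$ of every point of $G$ (Section \ref{subsec:path}) and to stop after every $h$ units of it (Section \ref{subsec:stop}). In the area term this spends the factor $2$ on stops, whereas \cite{ZSC} spends it on length. For a square, it is also noted in \cite{Fan} that rows of stops which are not staggered cost as much as doubling the price of a stop.

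\subsection{Path Generation}\label{subsec:path}

Given a shift $s$, the \emph{traversals} are the vertical lines $x=s+iw$, $i\in\mathbb{Z}$. Call $s$ \emph{generic} if no traversal passes through an integer point. This excludes only countably many shifts. The traversals meet $G$ in finitely many maximal segments, the \emph{chords}, whose total length we denote by $\lambda(s)$. Computing the area of $G$ by vertical slices gives
\begin{equation}\label{eqn:average}
\frac1w\int_0^w\lambda(s)\,ds=\frac{A}{w}.
\end{equation}

We use two textbook facts \cite[Chapters 4 and 9]{BM}. A connected multigraph whose degrees are all even has an Euler tour, that is, a closed walk using each edge exactly once. Every face of a connected plane graph has a connected boundary.

\begin{proposition}\label{prop:walk}
Let $G$ be a connected grid and let $s$ be generic. There is a closed walk $W$ in $G$, of length at most $\lambda(s)+2P$, that contains every chord and meets every segment joining a point of $G$ to a point of a traversal.
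\end{proposition}

\begin{proof}
View the union of $\partial G$ and the chords as a graph whose vertices are the ends of the chords and the integer points of $\partial G$. Shade every second strip between traversals, and double the boundary edges in the shaded strips (Figure \ref{fig:walk}). The total length is now at most $\lambda(s)+2P$. An end of a chord has degree $1+1+2$. An integer point of $\partial G$ had two or four edges, all in one strip, so its degree remains even. Hence each component of this multigraph has an Euler tour.

Call the components of $\mathbb{R}^2\setminus G$ \emph{gaps}. They are faces of the connected plane graph formed by the sides of the squares of $G$, so each gap has a connected boundary. Let $W$ be an Euler tour of the component of the multigraph that contains the boundary of the unbounded gap. Followed downward, a traversal starts in the unbounded gap and alternates between gaps and chords, and each chord touches the boundaries of the gaps before and after it. By induction, $W$ contains every chord and the boundary of every gap that a traversal meets.

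Now let $p\in G$ and let $q$ lie on a traversal. If $q\in G$, then $q$ is on a chord and hence on $W$. Otherwise $q$ lies in a gap, and the segment $pq$ meets the boundary of that gap, which is part of $W$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75]
\fill[gray!20] (1.5,-0.4) rectangle (3.5,4.4);
\fill[gray!20] (5.5,-0.4) rectangle (7.5,4.4);
\draw (0,0)--(8,0)--(8,3)--(6,3)--(6,4)--(0,4)--cycle;
\draw (1,1) rectangle (3,2);
\draw[dashed] (4,2) rectangle (5,3);
\draw (1.5,0)--(1.5,1) (1.5,2)--(1.5,4) (3.5,0)--(3.5,4) (5.5,0)--(5.5,4) (7.5,0)--(7.5,3);
\draw[line width=2pt] (1.5,0)--(3.5,0) (1.5,4)--(3.5,4) (1.5,1)--(3,1)--(3,2)--(1.5,2)
 (5.5,0)--(7.5,0) (5.5,4)--(6,4)--(6,3)--(7.5,3);
\node at (2,1.5) {\scriptsize hole};
\node at (4.5,2.5) {\scriptsize hole};
\draw[<->] (3.5,-0.3)--(5.5,-0.3) node[midway,below] {$w$};
\end{tikzpicture}
\caption{The walk $W$ uses thin edges once and thick edges twice. It need not visit the dashed hole.}
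\label{fig:walk}
\end{figure}

\subsection{Stop Selection}\label{subsec:stop}

Let $\ell$ be the length of $W$. Start anywhere on $W$ and stop at the arc lengths $0,h,2h,\dots$ that are less than $\ell$, skipping any point that is already a stop.

\begin{proposition}\label{prop:stops}
These stops form a covering path of $G$ with $L\le\ell$ and $T\le \ell/h+1$.
\end{proposition}

\begin{proof}
Each point of $G$ is joined to a traversal by a horizontal segment of length at most $w/2$, and this segment meets $W$. Since $W$ is closed, each point of $W$ is within $h/2$ of a stop. So each point of $G$ is within $w/2+h/2=k$ of a stop. There are at most $\lceil\ell/h\rceil$ stops, and $L\le\ell$ by the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof}

By \eqref{eqn:average}, some generic $s$ has $\lambda(s)\le A/w$. For this shift, Propositions \ref{prop:walk} and \ref{prop:stops} together with \eqref{eqn:wh} give
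\[
\alpha L+\beta T\le\Big(\alpha+\frac{\beta}{h}\Big)\ell+\beta
\le 2\sigma w\Big(\frac{A}{w}+2P\Big)+2\sigma k^2
\le 2\sigma(A+4kP+k^2).
\]
This completes the proof. \qed

\subsection{Improved Upper Bound for a Connected Grid}\label{subsec:improved}

For convex grids, meaning connected grids whose horizontal and vertical sections are intervals, \cite[Section 3.4]{ZSC} gives the sharper bound $\sigma(A+16kP+32k^2)$. Proposition \ref{prop:walk} shows that convexity is not needed.

\begin{theorem}\label{thm:improved}
Every connected grid of area $A$ and perimeter $P$, with or without holes, has a covering path of cost at most
\[\sigma(A+16kP+8k^2).\]
\end{theorem}

We keep the walk and change the stops. In the interior we use the staggered pattern and the coverage argument of \cite[Proposition 4]{ZCS}. At the boundary we split cells into four, as \cite{ZSC} does with $l_1$ balls.

\begin{proof}
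Choose $(s,t)$ uniformly from $[0,w)\times[0,2h)$. The traversals and the lines $y=t+jh$, $j\in\mathbb{Z}$, form a mesh of closed $w\times h$ \emph{cells}. Almost surely no mesh line passes through an integer point. We assume this, so mesh lines cross $\partial G$ at right angles and no corner of a cell lies on $\partial G$. Let $W$ be the walk of Proposition \ref{prop:walk}.

Call the corner $(s+iw,t+jh)$ \emph{even} if $i+j$ is even. Let $N$ be the number of even corners in $G$, and let $X$ be the number of points where mesh lines cross $\partial G$. The even corners form a uniformly shifted lattice with one point per area $2wh$. A unit side of $\partial G$ is crossed $1/w$ or $1/h$ times on average, and $h<w$. With \eqref{eqn:average}, we obtain
\begin{equation}\label{eqn:means}
\mathbb{E}\lambda(s)=\frac{A}{w},\qquad \mathbb{E}N=\frac{A}{2wh},\qquad \mathbb{E}X\le\frac{P}{h}.
\end{equation}

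Call a cell \emph{cut} if it meets $G$ and has a corner outside $G$. Since $G$ is connected, a cut cell either contains $G$ in its interior, which can happen for only one cell, or its boundary enters and leaves $G$ and so contains at least two crossings. Each crossing belongs to two cells. Hence there are at most $X+1$ cut cells.

Take all even corners in $G$ as stops. A cell that meets $G$ and is not cut then has stops at two opposite corners. The distances from any point of the cell to these two stops add up to $w+h=2k$, so the cell is covered. Next, split each cut cell into four closed $\frac w2\times\frac h2$ quarters. Each quarter is convex and has a side on a traversal. If it meets $G$, it therefore meets $W$, and we take one point of $W$ in it as a stop. A quarter has diameter $k$, so this stop covers it.

Thus $G$ is covered by at most $N+4X+4$ stops, all on $W$. Visiting them in the order in which $W$ first reaches them costs at most $\alpha(\lambda(s)+2P)+\beta(N+4X+4)$. By \eqref{eqn:means} and \eqref{eqn:wh}, the mean of this quantity is at most
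\[
\sigma A+\Big(2\alpha+\frac{4\beta}{h}\Big)P+4\beta\le\sigma A+8\sigma wP+8\sigma k^2\le\sigma(A+16kP+8k^2).
\]
Some choice of $(s,t)$ does at least as well as the mean.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

The area--perimeter bound of \cite{ZSC} for connected grids follows from one averaging step and one Euler tour with equally spaced stops. Holes, which \cite{ZSC} addresses in a closing remark, need no separate treatment. A hole that meets a traversal is joined to the tour by a chord, and any other hole can be ignored. The tour also stays inside $G$, so both theorems remain true if the vehicle is not allowed to leave the region.

A connected grid with an $a\times b$ bounding box has $P\ge 2(a+b)\ge4\sqrt{A}$. Writing $\delta=kP/A$, we thus have $k^2\le\delta^2A/16$. For $\delta\le1$, Proposition \ref{prop:lower} then shows that the path of Theorem \ref{thm:improved} costs at most
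\[\frac{1+16\delta+\delta^2/2}{1-\delta^2/8}\]
times the optimum. The $(1+\varepsilon)$ guarantee that \cite{ZSC} gives for convex grids therefore holds for every connected grid for which $kP/A$ is small enough in terms of $\varepsilon$.

\end{document}
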